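# Unique Hard Attention: Two Sides of a Coin

Claude

*Autonomous unpublished manuscript*

> *"It is a far, far better thing that a coin does, than leftmost attention has ever done."*

## Abstract

The expressive power of a hard-attention transformer depends on how it breaks ties. With future masking and finite precision, rightmost tiebreaking yields all star-free languages, whereas leftmost tiebreaking yields only the $\mathcal R$-trivial ones. We ask what happens when every head chooses between the two sides by tossing a coin. We show that, for every nondegenerate coin, the languages recognized with bounded error are *exactly* $\mathbf\Delta_3$, a level of the first-order quantifier alternation hierarchy that lies strictly between the two deterministic classes. One-sided error gives exactly $\mathbf\Sigma_2$, and zero error gives exactly two-variable logic. Every star-free language outside $\mathbf\Delta_3$, including the Dyck language of depth two, requires size $\Theta(\log n)$ on inputs of length up to $n$. Quantifier alternation thus determines which parts of rightmost attention's advantage survive noise.

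## 1 Introduction

Unique hard attention (UHA) reads one position of maximal score, so it needs a rule for ties. Yang et al. (2024) show that future-masked UHA transformers with rightmost tiebreaking recognize the star-free languages. Jerad et al. (2025) show that leftmost tiebreaking leaves only $\mathbf{LTL}[\Diamond^-]$, the fragment of linear temporal logic whose sole operator is "at some earlier position."[^1] The gap is large: an infinite hierarchy of language classes separates the two. It is also unclear how stable the gap is. Does a head that looks right *almost* always keep its power? Does a head that looks right only occasionally gain any?

We answer both questions by letting each head, at each position, toss a coin to choose a side. The bias of the coin turns out to be irrelevant. Whether it falls left one time in a million or all but one time in a million, the transformers recognize with bounded error exactly the languages definable both by an $\exists^*\forall^*\exists^*$ sentence and by a $\forall^*\exists^*\forall^*$ sentence. This class is called $\mathbf\Delta_3$. We know of no earlier transformer model that captures it.

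We prove one inclusion through a temporal logic with faults, which gives a new description of $\mathbf\Delta_3$ along the way. For the other, we show that an error in the input can be hidden among the transformer's own failures. That argument is quantitative, and it holds for any combination of masks.

[^1]: Appendix A discusses related work and the sources of our techniques.

## 2 Transformer Idealization

Apart from the coins, we follow Yang et al. (2024) and Jerad et al. (2025).

**Finite precision, no positional encodings.** Representations come from a finite set $X$. A string $w=w_1\cdots w_T\in\Sigma^*$ is followed by EOS at position $T+1$ and is embedded symbol by symbol. The output is a function of the final representation of EOS.

**Unique hard attention.** A layer has one or more heads. A head has a score function $X\times X\to\mathbb R$ and a mask. From position $t$ it sees the positions $t'<t$ (future masking), the positions $t'>t$ (past masking), or all positions. It returns the representation at one visible position of maximal score, or a null value if it sees nothing. The new representation at $t$ is a function of the old one and of what the heads return. We write $H$ for the total number of heads and call $H+\log_2|X|$ the **size**.

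Our impossibility results allow arbitrary score and update functions and any mixture of masks. Our constructions use only future masking, dot-product scores, and ReLU networks on bits.

**Coins.** Fix $\lambda\in(0,1)$. In a **coin transformer**, each head at each position independently selects the leftmost maximizer with probability $\lambda$ and the rightmost maximizer otherwise. We write $\mathrm{acc}(w)$ for the probability of accepting $w$.

**Recognition.** A coin transformer recognizes a language $L$

- with a **gap** if $\inf_{w\in L}\mathrm{acc}(w)>\sup_{w\notin L}\mathrm{acc}(w)$;
- with **error $\delta$** if it is wrong with probability at most $\delta$ on every string (**bounded error** means $\delta=1/3$);
- with **one-sided error** if $\mathrm{acc}\ge 1/2$ on $L$ and $\mathrm{acc}=0$ elsewhere;
- with **zero error** if it is never wrong but may abstain, with probability at most $1/2$.

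| Tiebreaking | Recognition | Languages | Note |
|---|---|---|---|
| leftmost | exact | $\mathbf{LTL}[\Diamond^-]$ | Jerad et al. (2025) |
| coin | zero error | $\mathbf\Delta_2=\mathbf{LTL}[\Diamond^-,\Diamond^+]$ | Thm. 8 |
| coin | one-sided error | $\mathbf\Sigma_2$ | Thm. 8 |
| coin | bounded error | $\mathbf\Delta_3$ | Thm. 7 |
| rightmost | exact | star-free | Yang et al. (2024) |

*Table 1: Future-masked, finite-precision UHA transformers. Each class strictly contains the one above it. The three middle rows hold for every $\lambda\in(0,1)$.*

## 3 Recalled to Left

We first explain the results informally.

### 3.1 Separation

Two observations place the coin strictly between the two sides.

*(i) A left coin can be made harmless.* Whatever the coins do, a position can determine whether it is the first to satisfy a predicate. If that position is given the value 0, then a head that falls left simply reports 0. We obtain rightmost attention that sometimes misses a fact but never invents one. This suffices for $\Sigma^*aa\Sigma^*$, which is beyond leftmost attention, because only one occurrence of $aa$ has to be noticed.

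*(ii) Misses are fatal when every event matters.* Consider $D_2=(a(ab)^*b)^*$, the Dyck language of depth two. Take a long sequence of blocks $(ab)^i\,a\,(ab)^j\,b$. In a constant fraction of the blocks, all coins near the lone $a$ fall left, and that symbol typically leaves no trace. The transformer must accept anyway. It then cannot reject a string in which the lone $a$ of one block is really absent.

**Theorem 1 (Informal).** *With future masking and bounded error, coin transformers are stronger than leftmost UHA transformers and weaker than rightmost ones.*

### 3.2 Characterizations

The dividing line is whether a *bounded* number of positions have to get their attention right. We call such languages robust (§5) and identify them with $\mathbf\Delta_3$ (§6).

**Theorem 2 (Informal).** *Bounded-error coin transformers are equivalent to $\mathbf\Delta_3$. Any other star-free language costs logarithmic size.*

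### 3.3 Implications

Jerad et al. (2025) point to locally testable languages, the flip-flop language of Liu et al. (2023), and bounded Dyck languages as things leftmost attention cannot do. The coin separates these examples. The first two are Boolean combinations of $\mathbf\Sigma_2$ languages, so any positive chance of looking right makes them recognizable. For $D_2$, any positive chance of looking left is fatal.

## 4 Quantifier Alternation and Temporal Logic

First-order sentences on strings use the order on positions and a unary predicate for each symbol. They define the star-free languages. A language is in $\mathbf\Sigma_k$ if it is defined by a prenex sentence with at most $k$ quantifier blocks, the first of them existential. The complements form $\mathbf\Pi_k$, and $\mathbf\Delta_k=\mathbf\Sigma_k\cap\mathbf\Pi_k$. The hierarchy is strict (Brzozowski and Knast, 1978; Thomas, 1982). The class $\mathbf\Delta_2$ equals two-variable logic and $\mathbf{LTL}[\Diamond^-,\Diamond^+]$ (Thérien and Wilke, 1998; Etessami et al., 2002).

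A **monomial** of degree $d$ is a language
$$A_0^*a_1A_1^*\cdots a_dA_d^*,\qquad a_i\in\Sigma,\quad A_i\subseteq\Sigma .$$
The $\mathbf\Sigma_2$ languages are the finite unions of monomials (Arfi, 1987; Pin and Weil, 1997).

Our temporal formulas are built from constants, atoms $\pi_a$, Boolean connectives, and two operators. At a position $t\in\{1,\dots,T+1\}$:

- $\pi_a$ holds if $t\le T$ and $w_t=a$;
- $\psi_1\mathbin{\mathbf S}\psi_2$ holds if $\psi_2$ holds at some $t'<t$ and $\psi_1$ holds everywhere strictly between $t'$ and $t$;
- $\boxminus\psi$ holds if $\psi$ holds at every $t'<t$.

We write $\pi_A$ for $\bigvee_{a\in A}\pi_a$. A **sentence** is a formula whose atoms all lie under temporal operators. It defines the set of strings on which it holds at $T+1$. Every star-free language is defined by a sentence (Kamp, 1968; Gabbay et al., 1980).

## 5 Robust Sentences

A **fault** is a pair consisting of an occurrence of a temporal operator and a position. To evaluate a formula under a set of faults, we proceed bottom-up as usual, except that each faulty occurrence gets the value 0 at the corresponding position. Because of negation, faults can change the final value in either direction.

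A language $L$ is **robust** if there are a sentence $\phi$ and a constant $K$ with the following property. Every string $w$ has a set of at most $K$ positions, its **guards**, such that $\phi$ correctly decides whether $w\in L$ under *every* fault set that avoids the guards.

The next two theorems are proved in Appendix C.

**Theorem 3.** *Every language in $\mathbf\Delta_3$ is robust.*

**Theorem 4.** *For every sentence $\phi$ and every $r\ge1$, there is a future-masked coin transformer of size $O_\phi(r)$ that evaluates $\phi$ under a random fault set in which each possible fault occurs with probability at most $\lambda^r$.*

## 6 Coin Transformers Are Equivalent to $\mathbf\Delta_3$

The converse rests on two further theorems, proved in Appendix D. Set $\beta=\lambda$ for future-masked transformers and $\beta=\min(\lambda,1-\lambda)$ otherwise.

**Theorem 5.** *Every language that a coin transformer recognizes with a gap is regular.*

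**Theorem 6.** *Let $L\notin\mathbf\Delta_3$ be regular. There is a constant $c$, depending only on $L$, such that for every coin transformer and every $\eta\in(0,1)$ there are $w\in L$ and $w'\notin L$ with*
$$\mathrm{acc}(w)-\mathrm{acc}(w')\le\eta,\qquad |w|,|w'|\le c\,(H|X|)^2\,\eta^{-4}\beta^{-cH}.$$

Together they give our main result.

**Theorem 7.** *For every $\lambda\in(0,1)$ and every $L\subseteq\Sigma^*$, the following are equivalent:*

1. *$L\in\mathbf\Delta_3$;*
2. *$L$ is robust;*
3. *for every $\delta>0$, some future-masked coin transformer recognizes $L$ with error $\delta$;*
4. *some coin transformer, with arbitrary masks, recognizes $L$ with a gap.*

*Proof.* Theorem 3 gives (1)⇒(2). For (2)⇒(3), apply Theorem 4. A guard suffers a fault with probability at most $|\phi|\lambda^r$, so the error is at most $K|\phi|\lambda^r$, and we take $r$ large. (3)⇒(4) is immediate. Under (4), $L$ is regular by Theorem 5. If $L$ were not in $\mathbf\Delta_3$, Theorem 6 with $\eta$ smaller than the gap would give a contradiction. ∎

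Stricter notions of error give lower levels of the same hierarchy. The proof is in Appendix E.

**Theorem 8.** *For every $\lambda\in(0,1)$, coin transformers recognize exactly $\mathbf\Sigma_2$ with one-sided error and exactly $\mathbf\Delta_2$ with zero error. This holds both with future masking and with arbitrary masks.*

## 7 The Price of Leaving $\mathbf\Delta_3$

One can go beyond $\mathbf\Delta_3$ by letting the transformer grow with the input, or by letting the coin improve. Appendix E determines the necessary rate in both cases.

**Theorem 9.** *Let $L$ be star-free and not in $\mathbf\Delta_3$.*

1. *For fixed $\lambda$, the least size of a coin transformer with error at most $1/3$ on all strings of length at most $n$ is $\Theta(\log n)$.*
2. *Let $\lambda_1,\lambda_2,\ldots\in(0,1)$. A single future-masked transformer can achieve this error with bias $\lambda_n$, for all large $n$, if and only if $\lambda_n\le n^{-\Omega(1)}$.*

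*In particular, both statements hold for $D_2$.*

So the size needed for a star-free language is either bounded or logarithmic, with nothing in between.

## 8 Discussion and Conclusion

Tossing a coin between leftmost and rightmost attention yields $\mathbf\Delta_2$, $\mathbf\Sigma_2$, or $\mathbf\Delta_3$, according to the kind of error allowed.

**Decidability.** Membership of a regular language in $\mathbf\Delta_3$ is decidable (Place and Zeitoun, 2014). Given an automaton for a star-free language, one can therefore decide which of the two size regimes applies.

**Symmetry.** Leftmost attention with future masking and rightmost attention with past masking define mirror-image classes that differ from each other (Jerad et al., 2025). The coin removes this asymmetry, since all three of our classes are closed under reversal. Adding past-masked or unmasked heads gains nothing.

**Dropout.** Suppose that future-masked heads always break ties to the right, but return a special symbol "dropped" with probability $\lambda$. Theorems 7–9 hold for this model too. In Appendix D, read "far" as "dropped": such a head returns a constant, so the proofs apply unchanged. In Theorem 4, a head evaluates $\mathbf S$ or $\boxminus$ directly and reports 0 when dropped.

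## Limitations

Our results concern finite precision, no positional encodings, and a fresh coin for each head and position. We do not treat coins that are shared, or rules that may select an interior maximizer. Error is measured on the worst-case input, and the strings in Theorem 6 can be exponentially long in the number of heads. We make no claim about training.

## A Related Work

**Finite-precision transformers.** The closest results are those of Yang et al. (2024) and Jerad et al. (2025). From the latter we borrow the idea of summarizing a sequence by its order of first occurrences, and the device of marking the first position that satisfies a predicate. Li and Cotterell (2025) obtain $\mathbf{LTL}[\Diamond^-]$ for an idealization of soft attention. Li and Cotterell (2026) and Nowak et al. (2026) obtain the definite and locally $\mathcal R$-trivial languages from local attention. Nowak et al. also obtain the star-free languages from sequentially rounded soft attention. All of these models are deterministic. Cotterell et al. (2023) mention that ties may be broken at random.

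**Computing with noise.** The proof of Theorem 5 adapts the isolated cut-point argument of Rabin (1963). Exact bounded-error classes are known for other models, such as noisy analog networks (Maass and Sontag, 1999) and some quantum automata (Ambainis et al., 2006). Theorem 9 parallels the logarithmic redundancy of noisy circuits (von Neumann, 1956; Gács and Gál, 1994).

**The class $\mathbf\Delta_3$.** We rely on the algebraic characterization of Place and Zeitoun (2014). Cutting a string at first and last occurrences is a classical technique for $\mathbf\Delta_2$ (Thérien and Wilke, 1998; Lodaya et al., 2008). It extends to higher levels through deterministic products (Place and Zeitoun, 2023), and Lemma 11 and the induction in §C.3 follow this tradition. The additional difficulty here is that every cut must be found by looking only backward, in the presence of faults.

## B Background

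Let $L$ be regular, with syntactic morphism $\alpha:\Sigma^*\to M$. Choose $\omega\ge1$ such that $g^\omega$ is idempotent for every $g\in M$. Let $\mathrm{alph}(u)$ be the set of symbols occurring in $u$. A *factor* is a contiguous substring.

Write $m\to m'$ if there are strings $p,q,u,v$ with
$$m=\alpha(puq),\qquad m'=\alpha(puvuq),\qquad \alpha(u)\text{ idempotent},\qquad \mathrm{alph}(v)\subseteq\mathrm{alph}(u).\tag{1}$$
Let $\sqsubseteq$ be the reflexive and transitive closure of $\to$. Both relations are preserved by multiplication on either side. Call $(m,g)$ a **$\mathbf\Sigma_2$-pair** if every $\mathbf\Sigma_2$ language that contains $\alpha^{-1}(m)$ meets $\alpha^{-1}(g)$.

We use three published facts.

**Fact A** (Pin and Weil, 1997). A regular language $L'$ is in $\mathbf\Sigma_2$ if and only if $puq\in L'$ implies $puvuq\in L'$ whenever $\mathrm{alph}(v)\subseteq\mathrm{alph}(u)$ and $u$ is idempotent in the syntactic monoid of $L'$.

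**Fact B** (Place and Zeitoun, 2014, Thm. 4 and Cor. 8). $L\in\mathbf\Delta_3$ if and only if $g^\omega mg^\omega=g^\omega$ for every $\mathbf\Sigma_2$-pair $(m,g)$.

**Fact C** (see Pin, 1986). Let $m,n$ lie in a finite monoid $M$. If $MmnM=MmM$, then $mnM=mM$. If $MnmM=MmM$, then $Mnm=Mm$. If $M$ is aperiodic, meaning that $g^{\omega+1}=g^\omega$ for all $g$, then an element $m$ is determined by the two sets $mM$ and $Mm$.

In Fact A, we may replace $u$ by a power that is idempotent both in $M$ and in the syntactic monoid of $L'$. This has two consequences:

- If $U\subseteq M$ is closed under $\to$, then $\alpha^{-1}(U)\in\mathbf\Sigma_2$.
- If $m\to m'$, then $(m,m')$ is a $\mathbf\Sigma_2$-pair.

**Lemma 10.** *The following are equivalent, and they imply that $M$ is aperiodic:*

- *(a) $L\in\mathbf\Delta_3$;*
- *(b) $eme=e$ whenever $e$ is idempotent and $m\to e$;*
- *(c) $eme=e$ whenever $e$ is idempotent and $m\sqsubseteq e$.*

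*Proof.* (a)⇒(b) follows from Fact B, since $(m,e)$ is a $\mathbf\Sigma_2$-pair.

Assume (b). For $g=\alpha(v)$, take $u=v^\omega$, $p=\varepsilon$ and $q=v^{\omega-1}$ in (1). This gives $g^{2\omega-1}\to g^\omega$, so $g^{4\omega-1}=g^\omega$. Multiplying by $g$ proves aperiodicity.

Next, let $e$ be idempotent, and suppose that $m\to m'$ and $em'e=e$. Then $eme\to e$, so (b) gives $eme=e(eme)e=e$. Going backward along a chain from $m$ to $e$ proves (c).

Finally, assume (c), and hence (b) and aperiodicity. Let $(m,g)$ be a $\mathbf\Sigma_2$-pair. The language $\{z:m\sqsubseteq\alpha(z)\}$ is in $\mathbf\Sigma_2$ and contains $\alpha^{-1}(m)$, so $m\sqsubseteq g$. Thus $mg^\omega\sqsubseteq g^{\omega+1}=g^\omega$, and (c) gives $g^\omega mg^\omega=g^\omega$. Fact B yields (a). ∎

**Lemma 11.** *Let $L\in\mathbf\Delta_3$ and $k=|M|+1$. Suppose that a prefix $z$ and a suffix $z'$ of $w$ each contain $k$ disjoint factors $f$ with $\alpha(w)\sqsubseteq\alpha(f)$. Then $\alpha(w)$ is the unique $m\in M$ with $mM=\alpha(z)M$ and $Mm=M\alpha(z')$.*

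*Proof.* Consider the $k$ prefixes of $z$ that end just before these factors. Two of them have the same image. Write them as $y$ and $yfg$, where $f$ is one of the factors. With $e=\alpha(fg)^\omega$ we have $\alpha(y)e=\alpha(y)$, and
$$m_0:=\alpha(wg)\,\alpha(fg)^{\omega-1}\sqsubseteq e .$$
By Lemma 10, $\alpha(y)=\alpha(y)em_0e\in M\alpha(w)M$. Since $y$ is a factor of $z$ and $z$ is a factor of $w$, we get $M\alpha(z)M=M\alpha(w)M$. The same argument applies to $z'$. Now use Fact C. ∎

## C From $\mathbf\Delta_3$ to Coin Transformers

### C.1 Proof of Theorem 4

We store one bit for each subformula occurrence and compute Boolean connectives position-wise.

For bits $s$ and $b$ such that $b$ implies $s$, let $\langle s;b\rangle$ be a future-masked head with score $s(t')$ and value $b(t')$. It returns 0 when it sees nothing. This is a dot-product head with a constant query. If no earlier position satisfies $s$, it returns 0 for either coin.

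Hence $\langle s;s\rangle$ always computes $\Diamond^-s$ exactly. So $\boxminus\psi=\neg\Diamond^-\neg\psi$ is computed without faults.

For $\psi_1\mathbin{\mathbf S}\psi_2$, take the bits already computed for $\psi_1$ and $\psi_2$, and put
$$s=\neg\psi_1\lor\psi_2,\qquad s'=s\land\Diamond^-s .$$
The intended value at $t$ is that of $\psi_2$ at the last $s$-position before $t$, or 0 if there is none. Using $r$ copies of one head, we compute
$$\big(\Diamond^-\psi_2\land\neg\Diamond^-s'\big)\ \lor\ \bigvee_{j=1}^r\langle s;\ \psi_2\land s'\rangle_j .$$

If at most one $s$-position precedes $t$, then the $r$ heads return 0 and the first disjunct is the intended value. Otherwise the first disjunct is 0. A head that falls right then returns the intended value. A head that falls left returns 0, because the first $s$-position does not satisfy $s'$.

The result is therefore correct unless all $r$ coins fall left, and any wrong result is a 0. We use $O_\phi(r)$ heads and bits. ∎

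### C.2 Closure Properties

Robust languages are closed under Boolean operations: combine the sentences and take the union of the guards. Call a function from $\Sigma^*$ to a finite set **robust** if the preimage of each value is robust. Robust functions are then closed under forming tuples, applying a fixed map to the result, and distinguishing cases by a robust function.

**Lemma 12.** *Let $Q=A_0^*a_1\cdots A_{d-1}^*a_d$ with $d\ge1$. There is a formula $\mu$ such that, under any fault set:*

- *(a) if $\mu$ is 1 at $t$, then $t\le T$ and $w_1\cdots w_t\in Q$;*
- *(b) if $w_1\cdots w_t\in Q$, and the $d$ positions of some fixed match of $a_1,\dots,a_d$ ending at $t$ are free of faults, then $\mu$ is 1 at $t$.*

*Moreover, every $\mathbf\Sigma_2$ language is robust, via a sentence that rejects all non-members under every fault set.*

*Proof.* Put
$$\mu_1=\pi_{a_1}\land\boxminus\pi_{A_0},\qquad \mu_{i+1}=\pi_{a_{i+1}}\land(\pi_{A_i}\mathbin{\mathbf S}\mu_i),\qquad \mu=\mu_d .$$
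There are no negations, so faults can only lower values. This gives (a). For (b), induction on $i$ shows that $\mu_i$ is 1 at the position matched with $a_i$.

For a monomial $QA_d^*$, use $\pi_{A_d}\mathbin{\mathbf S}\mu$ and also guard $T+1$. For $A_0^*$, use $\boxminus\pi_{A_0}$ and guard $T+1$. For a union of monomials, take the disjunction. ∎

For $Q$ as in Lemma 12, the **first cut** of $w$ at $Q$ is the factorization $w=ua_dv$ in which $ua_d$ is the shortest prefix of $w$ in $Q$. The **last cut** uses the longest such prefix.

**Lemma 13.** *Let $f$ and $g$ be robust functions. The function that sends $w$ to $(f(u),g(v))$, where $ua_dv$ is its first cut at $Q$, is robust. So is the corresponding function for the last cut. Strings with no prefix in $Q$ are sent to a default value.*

*Proof.* Let $L_1$ and $L_2$ be robust via sentences $\phi_1$ and $\phi_2$. It suffices to show that the following condition is robust: the cut exists, $u\in L_1$, and $v\in L_2$.

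**Marking the cut.** Put $\nu=\mu$ for the last cut and $\nu=\mu\land\boxminus\neg\mu$ for the first cut. Suppose that the cut exists, at position $\ell=|u|+1$. Guard the $d$ positions of a match ending at $\ell$. By Lemma 12, every copy of $\mu$ is 1 at $\ell$. For the last cut, every copy is 0 after $\ell$. For the first cut, every copy is 0 before $\ell$. In both cases,
$$\text{every copy of }\nu\text{ is 1 at }\ell\text{ and 0 at all later positions.}\tag{2}$$

**The left part.** Guard $T+1$. By (2), the value of $\neg\nu\mathbin{\mathbf S}(\nu\land\phi_1)$ at $T+1$ is the value of $\phi_1$ at $\ell$. Since $\phi_1$ is a sentence, this is its value on $u$ under the faults at positions up to $\ell$. It is correct once we add the guards of $u$.

**The right part.** Define $\psi^\nu$ by leaving constants, atoms and Boolean connectives unchanged, and setting
$$(\psi_1\mathbin{\mathbf S}\psi_2)^\nu=(\neg\nu\land\psi_1^\nu)\mathbin{\mathbf S}(\neg\nu\land\psi_2^\nu),\qquad(\boxminus\psi)^\nu=\psi^\nu\mathbin{\mathbf S}\nu .$$
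Let $t>\ell$. By (2), a witness for the first formula at $t$ must lie after $\ell$. Also by (2), the second formula holds at $t$, absent a fault of its outer operator, exactly when $\psi^\nu$ holds everywhere strictly between $\ell$ and $t$.

By induction, the value of $\psi^\nu$ at $t$ equals the value of $\psi$ on $v$ at $t-\ell$, where each operator of $\psi$ inherits the faults of the operator that replaced it. So $\phi_2^\nu$ is correct once we add the guards of $v$, shifted by $\ell$.

The required sentence is
$$\big(\neg\nu\mathbin{\mathbf S}(\nu\land\phi_1)\big)\land\phi_2^\nu,$$
and the number of guards is bounded. If there is no cut, then $\nu$ is 0 everywhere under every fault set, so the sentence is 0. ∎

### C.3 Proof of Theorem 3

Let $L\in\mathbf\Delta_3$. We show that $\alpha$ is a robust function.

**Patterns.** For $m\in M$, the language $U_m=\{z\ne\varepsilon:m\sqsubseteq\alpha(z)\}$ is in $\mathbf\Sigma_2$. Write it as a finite union of monomials, necessarily of positive degree. Let $\mathcal P$ be the set of all monomials used, in a fixed order.

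For $w\ne\varepsilon$, let $P(w)$ be the first $P\in\mathcal P$ with $w\in P\subseteq U_{\alpha(w)}$. By transitivity of $\sqsubseteq$,
$$U_{\alpha(w)}=\bigcap\{U_m:w\in U_m\}.$$
So $P(w)$ depends only on which members of $\mathcal P$ contain $w$. By Lemma 12, it is a robust function of $w$.

Let $\kappa(w)$ be the number of members of $\mathcal P$ that contain some factor of $w$. By induction on $j$, we construct a robust function $f_j:\Sigma^*\to M$ that agrees with $\alpha$ whenever $\kappa(w)\le j$. Taking $j=|\mathcal P|$ then proves the theorem.

**Base case.** Only $\varepsilon$ has $\kappa=0$, so let $f_0$ be constantly 1.

**Inductive step.** Set $f_j(\varepsilon)=1$. For $w\ne\varepsilon$ we distinguish cases by $P=P(w)=A_0^*a_1\cdots a_dA_d^*$. Let
$$C=a_1A_1^*\cdots A_{d-1}^*a_d\subseteq P .$$
Every $f\in C$ satisfies $\alpha(w)\sqsubseteq\alpha(f)$.

Call a factor of $w$ **free** if it has no factor in $C$. A free factor has no factor in $P$, so its $\kappa$ is smaller than $\kappa(w)$. If $\kappa(w)\le j$, then $f_{j-1}$ is therefore correct on all free factors.

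Put $k=|M|+1$ and expand
$$(\Sigma^*C)^k=B_0^*b_1B_1^*\cdots B_{kd-1}^*b_{kd},\qquad Q_i=B_0^*b_1\cdots B_{i-1}^*b_i .$$
In particular, $Q_{hd}=(\Sigma^*C)^h$. Let $h^*\le k$ be the largest $h$ such that $w$ has a prefix in $Q_{hd}$. We have $h^*\ge1$, and $h^*$ is a robust function by Lemma 12.

*A pass from the left.* For $1\le h\le h^*$, let $\ell_h$ be the length of the shortest prefix of $w$ in $Q_{hd}$. Put $\ell_0=0$. These numbers are strictly increasing, and the symbol at each $\ell_h$ with $h\ge1$ is $a_d$.

The gap strictly between $\ell_{h-1}$ and $\ell_h$ is free, since a factor in $C$ there would give a shorter prefix in $Q_{hd}$. If $h^*<k$, the gap after $\ell_{h^*}$ is also free, by maximality of $h^*$.

We obtain these gaps by taking the first cut at $Q_{h^*d}$, then the first cut of the left part at $Q_{(h^*-1)d}$, and so on. By Lemma 13, the tuple of values of $f_{j-1}$ on the gaps is robust.

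Multiply these values and the intervening symbols in $M$. If $h^*<k$, this gives $\alpha(w)$, and we are done. If $h^*=k$, it gives $\alpha(z)$ for the prefix $z$ of length $\ell_k$, which contains $k$ disjoint factors in $C$.

*A pass from the right.* Assume $h^*=k$. Put $r_{kd+1}=T+1$. For $i=kd,\dots,1$, let $r_i$ be the largest $r<r_{i+1}$ with $w_1\cdots w_r\in Q_i$. Let $g_i$ be the gap strictly between $r_i$ and $r_{i+1}$.

The position $r_{kd}$ exists because $h^*=k$. For $i<kd$, we have $Q_{i+1}=Q_iB_i^*b_{i+1}$. So some $r<r_{i+1}$ ends a prefix in $Q_i$ and is followed only by symbols of $B_i$ until $r_{i+1}$. Hence $r_i$ exists, and $r_i\ge r$ gives $g_i\in B_i^*$. The suffix
$$z'=b_1g_1b_2g_2\cdots b_{kd}g_{kd}$$
therefore contains $k$ disjoint factors in $C$.

Each $g_i$ is free. To see this, write $i=hd+i'$ with $1\le i'\le d$. The string $w_1\cdots w_{r_i}$ has a prefix in $(\Sigma^*C)^h$. If $g_i$ had a factor in $C$, the position matched with $a_{i'}$ in that factor would end a prefix in $Q_i$. This contradicts the maximality of $r_i$.

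We obtain the $g_i$ by taking the last cut at $Q_{kd}$, then the last cut of the left part at $Q_{kd-1}$, and so on. By Lemma 13, their values under $f_{j-1}$ are robust, and they give $\alpha(z')$.

*Combining the passes.* By Lemma 11, $\alpha(z)$ and $\alpha(z')$ determine $\alpha(w)$, and we let $f_j(w)$ be this element. When $\kappa(w)>j$, the computed values may be wrong and may determine no element, in which case we return 1. In all cases $f_j$ is a fixed function of finitely many robust functions, so it is robust. ∎

## D From Coin Transformers to $\mathbf\Delta_3$

Fix a coin transformer with $D\le H$ layers. An **annotated string** records, with each symbol, the outcomes of the $H$ coins at its position. The transformer is deterministic on annotated strings. By *level $i$* we mean the representations after $i$ layers.

For a sequence $y$ of representations, let $\mathrm{first}(y)$ list its distinct elements in order of first occurrence, and let $\mathrm{last}(y)$ list them in order of last occurrence. We use two immediate facts.

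- Under a left coin, a head's result is determined by the query and by $\mathrm{first}$ of the visible sequence. Under a right coin, it is determined by the query and by $\mathrm{last}$ of the visible sequence.
- The two lists of a concatenation are determined by the lists of its parts.

### D.1 Proof of Theorem 5

Split the input into a left part $x$ and a right part $y\,\mathrm{EOS}$. An **interface** $\sigma$ specifies, for each level $i<D$, candidate lists $\mathrm{first}$ and $\mathrm{last}$ for each of the two parts. There are finitely many interfaces.

Given $\sigma$ and one annotated part, we can compute representations for that part level by level, using the lists in $\sigma$ in place of the other part. Say that the part **fits** $\sigma$ if the lists so obtained are the ones that $\sigma$ specifies for it. By induction on the level, both parts fit $\sigma$ if and only if $\sigma$ is the interface of the actual computation. In that case the computed representations are the actual ones.

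The coins of the two parts are independent, so
$$\mathrm{acc}(xy)=\sum_\sigma f_\sigma(x)\,g_\sigma(y).$$
Here $f_\sigma(x)$ is the probability that the left part fits $\sigma$, and $g_\sigma(y)$ is the probability that the right part fits $\sigma$ and accepts.

If $\sum_\sigma|f_\sigma(x)-f_\sigma(x')|$ is smaller than the gap, then $xy\in L\iff x'y\in L$ for every $y$. The vectors $(f_\sigma(x))_\sigma$ lie in a finite-dimensional unit cube, which is covered by finitely many sets of diameter smaller than the gap. So $L$ has finitely many Myhill–Nerode classes. ∎

### D.2 An Invariance

Call a coin **far** if it falls right for a past-masked head, or left for any other head. Let $\theta\ge\beta^H$ be the probability that all coins at a position are far. Write $\bar u$ for the string $u$ annotated with far coins only.

A position is **extremal** if, at some level $i<D$, it carries the first or the last occurrence of its representation in the whole input. There are at most $F=2H|X|$ extremal positions.

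**Lemma 14.** *Let $\mathrm{alph}(v)\subseteq\mathrm{alph}(u)$, and let $z_1\bar u\bar uz_2$ be an annotated input, with EOS in $z_2$. If no position of the displayed $\bar u\bar u$ is extremal, then the transformer has the same output on $z_1\bar u\bar v\bar uz_2$.*

*Proof.* We show by induction that, at each level, the two sequences of representations have the form
$$y_1\,\rho(u)\rho(u)\,y_2\qquad\text{and}\qquad y_1\,\rho(u)\rho(v)\rho(u)\,y_2 ,$$
for some map $\rho:\mathrm{alph}(u)\to X$ applied symbol by symbol. This is clear at level 0. Assume it at a level $i<D$, and call the part between $y_1$ and $y_2$ the window.

A head at a position outside the window sees all of the window or none of it. The two windows have the same list $\mathrm{first}$, because they begin with $\rho(u)$, which contains all their elements. They have the same list $\mathrm{last}$, because they end with $\rho(u)$. So the head returns the same result on both inputs.

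Inside the window all coins are far. By non-extremality, every element of $\rho(u)$ occurs both in $y_1$ and in $y_2$. A future-masked head therefore consults the list $\mathrm{first}(y_1)$, and a past-masked head consults $\mathrm{last}(y_2)$. An unmasked head consults $\mathrm{first}$ of the entire sequence, which is the same on both inputs.

So the next representation of a window position is a function of its current one, and the function is the same throughout both windows. This gives the claim at level $i+1$. At level $D$, the claim shows that EOS has the same representation on both inputs. ∎

### D.3 Hiding an Insertion

Fix strings $p,q,u,v$ with $\mathrm{alph}(v)\subseteq\mathrm{alph}(u)$, and an integer $J\ge1$. We define three random annotated strings.

- $Y$ is $p(uu)^Jq$ with independent coins. Call one of its $J$ pairs $uu$ **quiet** if all its coins are far.
- $Y^{\mathrm{far}}$ is $Y$ with $\bar v$ inserted in the middle of a uniformly chosen quiet pair. If there is none, we use the first pair.
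- $Y^+$ is $Y$ with $v$, carrying fresh independent coins, inserted in the middle of a uniformly chosen pair.

**Lemma 15.**

- *(a) For any fixed annotated $z_1$ and $z_2$, with EOS in $z_2$, the outputs on $z_1Yz_2$ and $z_1Y^{\mathrm{far}}z_2$ differ with probability at most $(F+1)/(J\theta^{2|u|})$.*
- *(b) With $\gamma=\theta^{|v|}/J$, we have $\Pr[Y^+=z]\ge\gamma\Pr[Y^{\mathrm{far}}=z]$ for every annotated $z$.*

*Proof.* (a) Let $R$ be the number of quiet pairs. At most $F$ of them contain an extremal position of $z_1Yz_2$. Given $Y$, Lemma 14 bounds the probability of different outputs by $F/R$ if $R>F$, and trivially by 1 otherwise. Both bounds are at most $(F+1)/(R+1)$. The variable $R$ is binomial with parameters $J$ and $\theta^{2|u|}$, so $\mathbb E[1/(R+1)]\le1/(J\theta^{2|u|})$.

(b) Let $Y_i$ be $Y$ with $\bar v$ inserted in the $i$-th pair. Then
$$\Pr[Y^+=z]\ \ge\ \gamma\sum_{i=1}^J\Pr[Y_i=z]\ \ge\ \gamma\Pr[Y^{\mathrm{far}}=z].\qquad∎$$

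We also need a standard second-moment bound.

**Lemma 16.** *Let $\xi$ and $\zeta$ be distributions on a finite set, with $\xi\ge\gamma\zeta$ pointwise. Draw $Z_1,\dots,Z_N$ independently from $\xi$. Resampling one uniformly chosen coordinate from $\zeta$ changes the joint distribution by at most $1/(2\sqrt{\gamma N})$ in total variation.*

*Proof.* The likelihood ratio of the new distribution to the old one is
$$\Lambda=\frac1N\sum_{i}\frac{\zeta(Z_i)}{\xi(Z_i)} .$$
Its summands are independent, have mean 1, and are at most $1/\gamma$. So $\mathrm{Var}\,\Lambda\le1/(\gamma N)$. The total variation distance is $\frac12\mathbb E|\Lambda-1|\le\frac12\sqrt{\mathrm{Var}\,\Lambda}$. ∎

### D.4 Proof of Theorem 6

By Lemma 10, there are an idempotent $e$ and an element $m\to e$ with $eme\ne e$. Take $p,q,u,v$ witnessing $m\to e$ as in (1), and put $s=puvuq$. Since $\alpha(u)$ is idempotent, the string underlying $Y$ has image $m$, and every string underlying $Y^+$ has image $e$.

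Since $\alpha$ is syntactic, there are strings $x$ and $y$ such that exactly one of $\alpha(x)\,e\,\alpha(y)$ and $\alpha(x)\,eme\,\alpha(y)$ lies in $\alpha(L)$. All of these choices depend only on $L$. Set
$$J=\left\lceil\frac{2(F+1)}{\eta\,\theta^{2|u|}}\right\rceil,\qquad N=\left\lceil\frac1{\eta^2\gamma}\right\rceil .$$

Let $Z_1,\dots,Z_N$ be independent copies of $Y^+$. Consider the annotated input
$$W_0=x\,s\,Z_1\cdots Z_N\,s\,y\ \mathrm{EOS},$$
with fresh coins at the remaining positions. Choose $I\in\{1,\dots,N\}$ uniformly, and draw the pair $(Y,Y^{\mathrm{far}})$ independently of everything else. Form $W_1$ by replacing $Z_I$ with $Y^{\mathrm{far}}$. Form $W_2$ by replacing $Z_I$ with $Y$.

By Lemmas 15(b) and 16, the acceptance probabilities of $W_0$ and $W_1$ differ by at most $\eta/2$. By Lemma 15(a), applied after conditioning on $I$ and on everything outside block $I$, those of $W_1$ and $W_2$ differ by at most $\eta/2$.

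In $W_0$ and in $W_2$, the coins are independent and correctly distributed once the underlying string is given. Their acceptance probabilities are therefore averages of $\mathrm{acc}$. The first average is over strings with image $\alpha(x)\,e\,\alpha(y)$, and the second is over strings with image $\alpha(x)\,eme\,\alpha(y)$.

So an average over members of $L$ is within $\eta$ of an average over non-members. Let $w$ minimize $\mathrm{acc}$ among the former, and let $w'$ maximize it among the latter. Then $\mathrm{acc}(w)-\mathrm{acc}(w')\le\eta$. Their lengths are
$$O_L(JN)=O_L\!\left(F^2\eta^{-4}\theta^{-4|u|-|v|}\right).$$
Substituting $F=2H|X|$ and $\theta\ge\beta^H$ gives the stated bound. ∎

## E Remaining Proofs

**Proof of Theorem 8.** Lemma 12 and Theorem 4 give a future-masked transformer with one-sided error for every $\mathbf\Sigma_2$ language.

Conversely, suppose that $L$ is recognized with one-sided error. It is regular by Theorem 5. Let $m\in\alpha(L)$ and $m\to m'$, witnessed by $p,q,u,v$. Choose $J$ so that the bound in Lemma 15(a) is less than $1/2$.

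The string underlying $Y$ is in $L$, so $Y\,\mathrm{EOS}$ is accepted with probability at least $1/2$. Hence some value of $Y^{\mathrm{far}}\,\mathrm{EOS}$ is accepted. Every annotation has positive probability, so its underlying string has $\mathrm{acc}>0$ and lies in $L$. That string has image $m'$. Thus $\alpha(L)$ is closed under $\to$, and $L\in\mathbf\Sigma_2$.

A zero-error recognizer gives one-sided recognizers for $L$ and for its complement. Conversely, running two such recognizers side by side, and abstaining when neither accepts, gives zero error. The zero-error class is therefore $\mathbf\Sigma_2\cap\mathbf\Pi_2=\mathbf\Delta_2$. ∎

**Proof of Theorem 9.** Apply Theorem 4 to any sentence $\phi$ that defines $L$. On a string of length at most $n$, the probability that any fault occurs is at most $(n+1)|\phi|\lambda^r$. For fixed $\lambda$, it suffices to take $r=O(\log n)$. If $\lambda_n\le n^{-\delta}$ for some $\delta>0$ and all large $n$, the constant $r=\lceil2/\delta\rceil$ suffices.

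Conversely, error at most $1/3$ forces $\mathrm{acc}(w)-\mathrm{acc}(w')\ge1/3$ for all $w\in L$ and $w'\notin L$ of length at most $n$. Theorem 6 with $\eta=1/4$ then gives
$$n<256\,c\,(H|X|)^2\beta^{-cH}.$$
For fixed $\lambda$, this implies $H+\log_2|X|=\Omega(\log n)$. For a fixed future-masked transformer we have $\beta=\lambda_n$, and it implies $\lambda_n=O(n^{-1/(cH)})$.

It remains to check that the star-free language $D_2$ is not in $\mathbf\Delta_3$. Its minimal automaton has the depths $0,1,2$ and a sink as states. In (1), take $p=\varepsilon$, $u=ab$, $v=a$ and $q=b$. The element $\alpha(ab)$ fixes depths 0 and 1 and sends depth 2 to the sink, so it is idempotent. The element $e=\alpha(abaabb)$ fixes depth 0 and sends the other depths to the sink, so it is idempotent as well. We have $m=\alpha(abb)\to e$, and $m$ sends depth 0 to the sink. Hence $eme\ne e$, and Lemma 10 applies. ∎
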